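# Learning to Precondition from the Gradient Alone: Superlinear space dilation for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao's space dilation method for positive definite linear systems converges superlinearly by dilating along either the gradient $g$ or the power iterate $Ag$. I ask whether $g$ alone is enough. The preconditioner is then built from outer products of gradients and satisfies only a scalar secant equation. The answer depends on the ratio $\omega_k$ of the stepsize to the exact line search stepsize.

- A prescribed sequence in $[\frac34,\frac54]$ that tends to $1$ gives Q-superlinear convergence on every system if and only if $\sum_k(\omega_{k+1}-\omega_k)^2=\infty$. In particular, exact line search fails.
- The plain unit quasi-Newton step gives Q-superlinear convergence for almost every system and starting point, in every dimension.
- Shortening every second step gives the rate $(CV/K)^K$, where $V$ is the log det divergence of $A$ from $I$ and $C$ is an absolute constant. This order is optimal for Krylov methods in high dimension. It also holds locally for convex functions whose Hessian is Lipschitz near the minimizer and positive definite there.

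## 1 Introduction and background

Let $A\in\mathbb S^n_{++}$ and consider

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle .$$

Write $r_k=\frac{f(x^{k+1})-f(x^\star)}{f(x^k)-f(x^\star)}$ for the contraction ratio. I call a run *superlinear* if $r_k\to0$ or if it reaches $x^\star$ in finitely many steps.

### 1.1 Space dilation

Measure the distance from $A$ to the identity by

$$V_d(A,I)=\operatorname{tr}A-\log\det A-n=\sum_i\psi(\lambda_i),\qquad \psi(a):=a-1-\log a\ge0 .$$

For a unit vector $v$, put $a=\langle v,Av\rangle$ and $P=I+(a^{-1/2}-1)vv^\top$. Replacing $A$ by $PAP$ lowers the trace by $a-1$ and divides the determinant by $a$. Hence

$$V_d(PAP,I)=V_d(A,I)-\psi(a).\tag{1}$$

The post [Gao26] shows that a slow steepest descent step always supplies a useful $v$. Let $g$ be the normalized gradient. The first algorithm there dilates along $g$ or $A^{-1}g$. It takes $\mathcal O(V_d(A,I)+\log\frac1\varepsilon)$ iterations but cannot be implemented.

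The implementable version needs $f(x^\star)$ and dilates along $g$ or $Ag$. Its analysis gives the rate $(C[V_d(A,I)+V_d(A^{-1},I)]/K)^{K/2}$. In both versions, the second direction covers the steps on which $g$ teaches nothing.

> *Can the landscape be learned without a second direction?*

### 1.2 Dilating along the gradient only

**Algorithm 1.** Gradient dilation

> **input** $A,b,x$
> **for** $k=1,2,\dots$
> &emsp; compute $g_k=\nabla f(x)/\|\nabla f(x)\|$ and $a_k=\langle g_k,Ag_k\rangle$
> &emsp; let $P=I+(a_k^{-1/2}-1)g_kg_k^\top$
> &emsp; let $A\leftarrow PAP,\ b\leftarrow Pb,\ x\leftarrow P^{-1}x$
> &emsp; choose $\omega_k>0$ and let $x\leftarrow x-\omega_k\nabla f(x)$
> **end for**

The dilation preserves the direction of the gradient and makes its Rayleigh quotient equal to $1$. So $\omega_k=1$ is exact line search.

In the original coordinates, with $p_k=\nabla f(x^k)$ and $G_0=I$, the algorithm reads

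$$G_k=G_{k-1}+(a_k-1)\frac{p_kp_k^\top}{\langle p_k,G_{k-1}^{-1}p_k\rangle},\qquad x^{k+1}=x^k-\frac{\omega_k}{a_k}G_{k-1}^{-1}p_k .$$

Like full-matrix AdaGrad, it accumulates outer products of gradients, here with signed weights. For the step $d=x^{k+1}-x^k$, it does not enforce the secant equation $G_kd=Ad$. It only enforces the *weak secant equation* $\langle d,G_kd\rangle=\langle d,Ad\rangle$.

One number per step can be too little. Take

$$A=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad g_1=(1,0),\qquad 0<\beta<1,\tag{2}$$

and use exact line search. The gradient zigzags between the two axes, every $a_k$ equals $1$, and $r_k=\beta^2$ forever.

### 1.3 Learning from the stepsize

A change of stepsize disturbs the zigzag. Roughly, a change of size $\delta$ moves the next Rayleigh quotient by order $\delta$, and (1) then removes order $\delta^2$ from the divergence. The first theorem turns this count into an exact criterion.

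**Theorem 1.** *Fix a sequence $\omega_k\in[\frac34,\frac54]$ with $\omega_k\to1$.*

1. *If $\sum_k(\omega_{k+1}-\omega_k)^2=\infty$, then **Algorithm 1** is superlinear for every $n$ and every $(A,b,x^1)$.*
2. *If the sum is finite, then for every $r<1$ there is a $2\times2$ instance with $r_k\ge r$ for all $k$.*

For example, $\omega_k=1+(-1)^k/(4k^q)$ with $q>0$ works on all systems exactly when $q\le\frac12$.

The algorithm can also produce the disturbance itself. The choice $\omega_k=a_k$ is the usual unit step $x^{k+1}=x^k-G_{k-1}^{-1}p_k$. It has no line search and no parameter.

**Theorem 2.** *For every $n$, **Algorithm 1** with $\omega_k=a_k$ is superlinear for Lebesgue almost every $(A,b,x^1)$.*

Example (2) shows that "almost" cannot be removed, even for $A$ close to $I$.

To get an explicit rate on every instance, I match the size of the disturbance to the size of the zigzag. The next algorithm is written in the original coordinates, so it also makes sense for a nonquadratic $f$.

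**Algorithm 2.** Gradient dilation with every second step shortened

> **input** $f$, $x$ and $G=I$
> **for** $k=1,2,\dots$
> &emsp; compute $p=\nabla f(x)$, $d=G^{-1}p$ and $\alpha=\arg\min_\alpha f(x-\alpha d)$
> &emsp; let $G\leftarrow G+(\alpha^{-1}-1)\,pp^\top/\langle p,d\rangle$
> &emsp; compute $\beta=\|\nabla f(x-\alpha d)\|_{G^{-1}}/\|p\|_{G^{-1}}$
> &emsp; let $\omega_k=1$ if $k$ is odd, and $\omega_k=1/(1+\beta)$ if $k$ is even
> &emsp; let $x\leftarrow x-\omega_k\alpha d$
> **end for**

On a quadratic this is an instance of **Algorithm 1**. It uses one product with $A$ per iteration and does not use $f(x^\star)$.

**Theorem 3.** *There is an absolute constant $C$ such that **Algorithm 2** satisfies*

$$\frac{f(x^{K+1})-f(x^\star)}{f(x^1)-f(x^\star)}\le\Big(\frac{CV}{K}\Big)^K\qquad\text{for all }K\ge1$$

*in each of the following settings.*

1. *The function $f$ is the quadratic above, $V=V_d(A,I)$, and $x^1\ne x^\star$ is arbitrary.*
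2. *The function $f$ is convex and differentiable, its Hessian exists and is Lipschitz near a minimizer $x^\star$, and $A:=\nabla^2f(x^\star)\succ0$. Here $V$ is any number larger than $V_d(A,I)$, and $x^1\neq x^\star$ lies in a neighborhood of $x^\star$ that depends on $f$ and $V$.*

Part 1 gives the complexity $\mathcal O(V_d(A,I)+\log\frac1\varepsilon)$ of the unimplementable algorithm in [Gao26]. Part 2 does not require a good initial preconditioner.

The classical tridiagonal example shows that the order is optimal when $K\ge8V$. Let $A$ have size $K+1$, unit diagonal and off-diagonal entries $\beta=\sqrt{V/2K}$. Let $b=(1,0,\dots,0)$ and $x^1=0$. Then $A\succeq I/2$ and $V_d(A,I)\le\|A-I\|_F^2=V$. After $K$ steps of any Krylov method the last coordinate is still zero, while that of $x^\star$ has modulus $\beta^K/\det A\ge\beta^K$. So the ratio is at least $\frac14(V/2K)^K$.

**Earlier work.** Improving the conditioning after slow steps goes back to [MON04, DH07], and the trace minus log det potential to [BN89]. Dilation along the gradient is due to Shor [Sho85]. His limiting method with an infinite dilation coefficient terminates on quadratics, but it needs $f(x^\star)$ and makes the metric singular. AdaGrad is from [DHS11].

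The update of $G$ is one of the weak secant updates of Dennis and Wolkowicz [DW93]. Leventhal and Lewis [LL11] showed that weak secant updates along additional random directions learn the Hessian, on a time scale of $n^2$ probes. Delayed, relaxed and shortened steps are known ways to break the zigzag of unpreconditioned steepest descent [BB88, RS02, DY05].

Rates of the order in **Theorem 3** are known for BFGS, which uses the full secant equation [RN21, JJM24]. On a quadratic, conjugate gradients is at least as fast as any method here. What is new, to my knowledge, is superlinear convergence from weak secant updates along the method's own steps, together with the exact stepsize criterion and the dimension-free rate.

Theorems 1 and 2 cover only quadratics and give no rate. The constant $C$ from the proof is large, and I do not prove global convergence for nonquadratic $f$.

## 2 Analysis of gradient dilation

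Let $A_0=A$, let $A_k$ be the matrix after the $k$-th dilation, and put $V_k=V_d(A_k,I)$ and $\mu_k=a_k-1$. By (1), $V_k=V_{k-1}-\psi(a_k)$. Since $1/\lambda\le\exp(1+\psi(\lambda))$ and $\lambda\le 2(1+\psi(\lambda))$, for any stepsizes we have

$$mI\preceq A_k\preceq2(1+V_0)I\quad\text{with }m=\exp(-1-V_0),\qquad\qquad\sum_k\mu_k^2<\infty.\tag{3}$$

### 2.1 One step in a plane

Run two Lanczos steps from $g_k$:

$$(A_k-I)g_k=\beta_kw_k,\qquad (A_k-I)w_k=\beta_kg_k+e_kw_k+z_k,\qquad\gamma_k:=\|z_k\|.$$

Here $\beta_k\ge0$, $w_k$ is a unit vector, and $g_k,w_k,z_k$ are orthogonal. If $\beta_k=0$, then $g_k$ is an eigenvector and all later $\beta_j$ vanish too. So assume $\beta_k>0$.

Define

$$\delta_k=\frac1{\omega_k}-1,\qquad (c_k,s_k)=\frac{(\delta_k,\beta_k)}{\sqrt{\delta_k^2+\beta_k^2}}.$$

Then $(I-\omega_kA_k)g_k=\omega_k(\delta_kg_k-\beta_kw_k)$, so $g_{k+1}=c_kg_k-s_kw_k$. By (3), $r_k$ lies within constant factors of $\omega_k^2(\beta_k^2+\delta_k^2)$.

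> *When $\omega_k\to1$, an infinite run is superlinear if and only if $\beta_k\to0$.*

Let $T_k$ be the compression of $A_k$ to the plane spanned by $g_k$ and $w_k$. Its determinant and divergence are

$$D_k=1+e_k-\beta_k^2,\qquad W_k=e_k-\log D_k .$$

The inequality $\log D_k\le D_k-1$ and Fischer's determinant inequality give

$$\beta_k^2\le W_k\le V_k.\tag{4}$$

**Lemma 1.** *Put $h_k=\beta_k+\delta_k\mu_{k+1}/\beta_k$ and, if $\beta_{k+1}>0$, put $\eta_k=e_{k+1}-e_k+\mu_{k+1}$. Then*

$$\mu_{k+1}=s_k^2(e_k-2\delta_k),\tag{5}$$

$$a_{k+1}\beta_{k+1}^2=h_k^2+s_k^2\gamma_k^2,\tag{6}$$

$$|h_k\eta_k|\le s_k\gamma_k(\gamma_{k+1}+|c_k|\gamma_k).\tag{7}$$

*Proof.* Drop the index $k$ and write $+$ for $k+1$. Let $E=A_k-I$, and let $u=sg+cw$, a unit vector in the plane orthogonal to $g_+$. Using $c\beta=s\delta$,

$$\langle g_+,Eg_+\rangle=s^2e-2cs\beta=s^2(e-2\delta),$$

$$\langle u,Eg_+\rangle=(c^2-s^2)\beta-cse=-\beta-cs(e-2\delta)=-h.$$

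The first identity is (5). Together they give $Eg_+=\mu_+g_+-v$ with $v:=hu+sz$.

The next dilation multiplies the off-diagonal block $-v$ by $a_+^{-1/2}$. Thus $\sqrt{a_+}\,\beta_+w_+=-v$, which is (6).

That dilation does not change the compression $\bar E$ of $E$ to $g_+^\perp$. The trace of $E$ on the plane is $e$, so

$$\bar Eu=(e-\mu_+)u+cz,\qquad \bar Ev=e_+v-\|v\|z_+ .$$

The symmetry $\langle u,\bar Ev\rangle=\langle v,\bar Eu\rangle$ now reads $h\eta=cs\gamma^2+\|v\|\langle u,z_+\rangle$. The vector $z_+$ is orthogonal to $v$, and the component of $u$ orthogonal to $v$ has length $s\gamma/\|v\|$. This proves (7). □

### 2.2 Zigzag or superlinear

Without dilations and with $\delta_k=0$, the quantity $\beta_k$ would be nondecreasing, as in Akaike's analysis of steepest descent [Aka59]. The next lemma shows that it can now fall substantially only by spending divergence. The stepsizes may depend on the run.

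**Lemma 2.** *Suppose the run is infinite, $\omega_k\to1$, and $\beta_k\not\to0$. Then $\beta_k$ converges to a limit in $(0,1)$, and*

$$e_k\to0,\qquad\sum_k\gamma_k^2<\infty,\qquad\sum_k(\delta_{k+1}-\delta_k)^2<\infty.$$

*Proof.* Fix $\theta>0$ with $\limsup\beta_k>2\theta$, and call $k$ *high* if $\beta_k\ge\theta$. Below, $o(1)$ refers to $k\to\infty$ along high indices.

Since $\delta_k,\mu_k\to0$, we have $c_k=o(1)$, $s_k=1-o(1)$ and $h_k=\beta_k+o(1)$. By (6),

$$\beta_{k+1}^2=\beta_k^2+\gamma_k^2+o(1).\tag{8}$$

In particular $\beta_{k+1}\ge\theta/2$ for large high $k$, so (5) gives $e_k,e_{k+1}=o(1)$. Testing $T_k\succeq mI$ on $g_k-w_k$ gives $\beta_k\le1-m+o(1)$. We also have $m^2\le D_k\le1+o(1)$ and $D_{k+1}\le D_k+o(1)$.

*A nearly monotone quantity.* The plane of $g_k,w_k$ contains $g_{k+1}$. By (1), the compression of $A_{k+1}$ to this old plane has divergence $W_k-\psi(a_{k+1})$ and determinant $D_k/a_{k+1}$.

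Let $\Phi(e,t)=e-\log(1+e-t)$, $e'=e_k-\mu_{k+1}$ and $t'=h_k^2/a_{k+1}$. By the proof of **Lemma 1**,

$$W_k-\psi(a_{k+1})=\Phi(e',t'),\qquad W_{k+1}=\Phi\big(e'+\eta_k,\ t'+s_k^2\gamma_k^2/a_{k+1}\big).$$

Since $\Phi$ is convex,

$$W_{k+1}\ge W_k-\psi(a_{k+1})+\frac{s_k^2\gamma_k^2/a_{k+1}+(e'-t')\eta_k}{D_k/a_{k+1}} .$$

Here $|e'-t'|=\beta_k^2+o(1)$. By (7), the numerator is at least

$$\gamma_k^2-\beta_k\gamma_k\gamma_{k+1}-o(1)(\gamma_k^2+\gamma_{k+1}^2)\ \ge\ \tfrac12(\gamma_k^2-\gamma_{k+1}^2)+\big(\tfrac m2-o(1)\big)(\gamma_k^2+\gamma_{k+1}^2).$$

Define the bounded sequence $Z_k=W_k+\gamma_k^2/(2D_k)$. Using $1/D_k\le1/D_{k+1}+o(1)$, we obtain

$$Z_{k+1}-V_{k+1}\ge Z_k-V_k+\tfrac m4\gamma_k^2\qquad\text{for all large high }k.\tag{9}$$

*All large indices are high.* Otherwise there are arbitrarily late intervals $[j,l]$ of high indices with $\beta_j\ge2\theta$ and $\beta_{l+1}<\theta$. By (8), $\beta_l=\theta+o(1)$ and $\gamma_l=o(1)$. Therefore

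$$Z_l=-\log(1-\theta^2)+o(1),\qquad Z_j\ge-\log(1-4\theta^2)-o(1).$$

But $V_k$ converges, so (9) gives $Z_l\ge Z_j-o(1)$. This is a contradiction.

*Conclusion.* Now (9) holds for all large $k$. Hence $\sum\gamma_k^2<\infty$ and $Z_k$ converges. Since $e_k\to0$, the sequence $\beta_k$ converges, with limit in $[\theta,1-m]$.

By (7), $\sum|\eta_k|<\infty$, so $e_{k+1}-e_k=\eta_k-\mu_{k+1}$ is square summable. By (5), so is $e_k-2\delta_k$. It follows that $\delta_{k+1}-\delta_k$ is square summable. □

*Proof of Theorem 1.* The increments of $\omega_k$ and $\delta_k$ are comparable, so Part 1 follows from **Lemma 2**.

For Part 2, take example (2) with $D_1=1-\beta^2$ small. In two dimensions, $e_k=\operatorname{tr}A_k-2$ and $V_k=e_k-\log D_k$. Hence

$$e_{k+1}=e_k-\mu_{k+1}=(1-s_k^2)e_k+s_k^2\cdot2\delta_k.$$

As $e_1=0$ and $\delta_k\in[-\frac15,\frac13]$, every $e_k$ lies in $[-\frac25,\frac23]$.

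Suppose $D_j\le\frac1{10}$ for all $j\le k$. For these $j$ we have $\beta_j^2\in[\frac12,\frac53]$ and $s_j^2\ge\frac12$. Since $1+e_j\ge\beta_j^2$,

$$a_{j+1}\ge(c_j-s_j\beta_j)^2=\frac{(\beta_j^2-\delta_j)^2}{\beta_j^2+\delta_j^2}\ge\frac1{72}.$$

Put $y_j=e_j-2\delta_j$. The inequality $\psi(a)\le(a-1)^2/a$ and the recurrence for $e_j$ give

$$\psi(a_{j+1})\le72y_j^2,\qquad|y_{j+1}|\le\tfrac12|y_j|+2|\delta_{j+1}-\delta_j| .$$

The increments of $\delta_j$ are square summable, so $V_1-V_{k+1}\le72\sum_{j\le k}y_j^2\le S$, where $S$ depends only on the stepsize sequence. Consequently $D_{k+1}\le D_1\exp(S+1)$.

Choose $D_1$ so that $D_1\exp(S+1)\le\min\{\frac1{10},\frac{1-r}2\}$. By induction the bound holds for all $k$. No step gains more than exact line search, so

$$1-r_k\le\frac1{\langle g_k,A_k^{-1}g_k\rangle}=\frac{D_k}{1+e_k}\le1-r.\qquad\square$$

### 2.3 The unit step

With $\omega_k=a_k$ we have $\omega_k\to1$ by (3). So **Lemma 2** says that a run which is not superlinear must approach a zigzag. I'll show that zigzags are unstable. The last part of the argument follows the proof that gradient methods avoid strict saddles [LPP+19].

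*Proof of Theorem 2.* Let $n\ge2$. The *state* at iteration $k$ is $(A_{k-1},g_k)$, and $\mathcal T$ denotes the map to the next state. It suffices to show that the initial states of runs that are not superlinear form a null set.

*Step 1. Coordinates.* Fix a Borel rule that completes each orthonormal pair $(g,w)$ to an orthonormal basis. In that basis,

$$A_k-I=\begin{pmatrix}0&\beta&0\\ \beta&e&z^\top\\0&z&F\end{pmatrix}.$$

A state with $\beta>0$ is thus described by $(g,w)$ and $X=(\mu,e,z,\beta,F)$. By polar coordinates and Fubini's theorem, a null set of values of $X$ corresponds to a null set of states.

Let $\mathcal Z=\{\mu=e=0,\ z=0,\ 0<\beta<1,\ I+F\succ0\}$ be the set of zigzags. Near $\mathcal Z$, define $\mathcal S(X)$ to be the coordinates of the next state in the basis obtained by applying Gram–Schmidt to $g_+$, $w_+$ and the last $n-2$ old basis vectors. The map $\mathcal S$ is smooth and fixes every point of $\mathcal Z$.

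If $z=0$, the plane is invariant and $F_+=F$. Reversing the last $n-2$ basis vectors shows that $F_+$ is an even function of $z$. Hence, locally uniformly,

$$F_+=F+\mathcal O(\|z\|^2).\tag{10}$$

*Step 2. Instability.* We have $\delta=-\mu+\mathcal O(\mu^2)$. By (5) and (7), up to terms of second order in $(\mu,e,z)$,

$$\mu_+=2\mu+e,\qquad e_+=-2\mu.$$

So the Jacobian $J$ of $\mathcal S$ at any point of $\mathcal Z$ is block triangular and has the eigenvalues $1\pm\mathrm i$.

Split the space into the spectral subspaces $L^u$ and $L^c$ of $J$ for moduli $>1$ and $\le1$. For a small $\tau>0$, choose norms in which $J$ expands $L^u$ by at least $1+3\tau$ and $L^c$ by at most $1+\tau$. Use the maximum of the two norms. Let $U$ be an open ball around the fixed point on which $\mathcal S-J$ is $\tau$-Lipschitz.

Suppose two distinct orbits stay in $U$ and their difference satisfies $\|\Delta^u\|\ge\|\Delta^c\|$. Then

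$$\|\Delta^u_+\|\ge(1+2\tau)\|\Delta^u\|\ge\|\Delta^c_+\|.$$

The difference therefore grows without bound, which is impossible. So the Borel set of points whose orbits stay in $U$ meets each translate of $L^u$ at most once, and it is null. Cover $\mathcal Z$ by countably many such balls, and let $\mathcal N$ be the union of the corresponding null sets.

*Step 3. Slow runs enter $\mathcal N$.* Take a run that is not superlinear, with coordinates $X_k$. By **Lemma 2** and (3), a subsequence of $X_k$ converges to a point of $\mathcal Z$.

The quantities $\mu,e,\beta,\|z\|$ do not depend on the basis. So **Lemma 2** and (10) show that the $\mathcal S$-orbit of $X_k$ has diameter tending to zero as $k\to\infty$. For some $k$, this orbit stays in one ball of the cover, and thus $X_k\in\mathcal N$.

*Step 4. Preimages of null sets are null.* Let $\Omega$ be the set of states with $\beta_k>0$ and $\det(I-a_kA_k)\neq0$. This determinant is an analytic function of the state and is nonzero when $A_{k-1}$ is small. So $\Omega$ is open with null complement, and $\mathcal T$ is analytic on it.

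Given $(A_k,g_{k+1})$, a preimage in $\Omega$ is determined by the number $a=a_k$, because $g_k$ is a positive multiple of $(I-aA_k)^{-1}g_{k+1}$. With $\Pi_\lambda$ the spectral projections of $A_k$, the condition $\langle g_k,A_kg_k\rangle=1$ becomes

$$\sum_\lambda\frac{(\lambda-1)\|\Pi_\lambda g_{k+1}\|^2}{(1-a\lambda)^2}=0.$$

Some numerator is nonzero because $\beta_k>0$. So there are finitely many solutions, and $\mathcal T|_\Omega$ has finite fibers.

By the constant rank theorem, the Jacobian determinant of $\mathcal T$ cannot vanish on an open set. By analyticity, it vanishes only on a null set. Elsewhere $\mathcal T$ is a local diffeomorphism, so preimages of null sets are null. By Step 3, every exceptional initial state lies in one of countably many iterated preimages of a null set. □

### 2.4 Potential reduction

In **Algorithm 2**, $\delta_k=0$ for odd $k$ and $\delta_k=\beta_k$ for even $k$. Over two steps, the algorithm

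- either learns ($V_k$ falls by order $\beta_k^2$),
- or exposes more of the remaining error ($\beta_k^2$ grows by a constant factor).

By (4), the second option cannot continue forever. This suggests the potential

$$\varphi_k:=\underbrace{C_0V_k}_{\text{Left to learn}}-\underbrace{\beta_k^2}_{\text{Exposed}} .$$

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, on a quadratic, **Algorithm 2** satisfies*

$$\beta_{k+2}^2+C_0[\psi(a_{k+1})+\psi(a_{k+2})]\ge\tfrac32\beta_k^2\tag{11}$$

*whenever $\beta_k,\beta_{k+1}>0$. Hence $0\le\varphi_{k+2}\le\varphi_k-\frac12\beta_k^2$.*

*Proof.* We always have $0\le\delta_j\le\beta_j$ and $s_j^2\ge\frac12$. Call step $j$ *quiet* if $|\mu_{j+1}|\le0.01\min\{\beta_j,1\}$.

If step $j$ is not quiet, then $\psi(a_{j+1})\ge c_0\beta_j^2$ for an absolute $c_0\in(0,1)$. For $\beta_j\le6$, this follows from $\psi(1+\mu)\ge\frac14\min\{\mu^2,|\mu|\}$. For $\beta_j>6$, the inequality $D_j>0$ and (5) give $\mu_{j+1}\ge\frac12(\beta_j^2-1-2\beta_j)\ge\frac14\beta_j^2$, and the same bound on $\psi$ applies.

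If step $j$ is quiet, then (5) and (6) give

$$h_j\ge0.99\beta_j,\qquad|e_j-2\delta_j|\le0.02\beta_j,\qquad\beta_{j+1}^2\ge0.97\big(\beta_j^2+\tfrac12\gamma_j^2\big).\tag{12}$$

**Case 1.** Step $k$ or step $k+1$ is not quiet. The first such step $j$ has $\beta_j^2\ge0.97\beta_k^2$. So (11) holds with $C_0=2/c_0$.

**Case 2.** Both steps are quiet.

- **Case 2.1.** If $\beta_{k+1}\ge2\beta_k$, then (12) gives $\beta_{k+2}^2\ge3\beta_k^2$.
- **Case 2.2.** Otherwise $0.98\beta_k\le\beta_{k+1}\le2\beta_k$. The number $|\delta_{k+1}-\delta_k|$ equals $\beta_k$ or $\beta_{k+1}$, so
$$|\eta_k|\ge2|\delta_{k+1}-\delta_k|-0.03\beta_k-0.02\beta_{k+1}\ge1.89\beta_k.$$
Since $|c_ks_k|\le\frac12$, inequality (7) gives $\gamma_k^2+\gamma_{k+1}^2\ge|h_k\eta_k|\ge1.8\beta_k^2$. Applying (12) twice,
$$\beta_{k+2}^2\ge0.94\big(\beta_k^2+\tfrac12\gamma_k^2+\tfrac12\gamma_{k+1}^2\big)\ge\tfrac32\beta_k^2.\qquad\square$$

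*Proof of Theorem 3, Part 1.* The function values decrease because $\omega_k\le1$. So we may assume $K\ge V$ and $x^{K+1}\ne x^\star$. Then $\beta_1,\dots,\beta_K>0$. Summing **Lemma 3** over $k\le K-1$ and using (4) for the last term,

$$\sum_{k=1}^K\beta_k^2\le2(\varphi_1+\varphi_2)+V\le5C_0V.$$

Let $\rho_k$ be the norm of the gradient just after the $k$-th dilation. Then

$$\frac{\rho_{k+1}^2}{\rho_k^2}=\frac{\omega_k^2(\beta_k^2+\delta_k^2)}{a_{k+1}}\le2\beta_k^2\exp(1+\psi(a_{k+1})).\tag{13}$$

Moreover $f(x^k)-f(x^\star)=\frac12\rho_k^2\langle g_k,A_k^{-1}g_k\rangle$ and $\langle g_k,A_kg_k\rangle=1$, so

$$\tfrac12\rho_k^2\le f(x^k)-f(x^\star)\le\tfrac12\rho_k^2\exp(1+V).\tag{14}$$

Multiply (13) over $k$, and use $\sum_k\psi(a_k)\le V$ and the AM–GM inequality:

$$\frac{f(x^{K+1})-f(x^\star)}{f(x^1)-f(x^\star)}\le\exp(1+2V+K)\Big(\frac{10C_0V}K\Big)^K .$$

Since $1+2V+K\le4K$, this proves Part 1. □

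*Proof of Theorem 3, Part 2.* Let $A_k$ now be $\nabla^2f(x^\star)$ in the coordinates after the $k$-th dilation. Define $a_k$ and $\beta_k$ from the state $Y_k=(A_{k-1},g_k)$ as for a quadratic:

$$a_k=\langle g_k,A_{k-1}g_k\rangle,\qquad\beta_k=a_k^{-1/2}\|A_{k-1}g_k-a_kg_k\| .$$

Put $\xi_k=\sqrt{f(x^k)-f(x^\star)}$, which is nonincreasing by convexity. Constants in $\mathcal O(\cdot)$ may depend on $f$ and $V$.

*The divergence stays below $V$.* Iteration $k$ takes place within distance $\mathcal O(\xi_k)$ of $x^\star$. So the measured curvature $\hat a_k=1/\alpha$ equals $a_k(1+\mathcal O(\xi_k))$. The computation behind (1) gives

$$V_k=V_{k-1}-\psi(a_k)+\psi(a_k/\hat a_k)=V_{k-1}-\psi(a_k)+\mathcal O(\xi_k^2).$$

While $V_j\le V$, the condition numbers of the $A_j$ are bounded. Each odd step is an exact line search, so it then reduces $\xi_j$ by a fixed factor. For small $\xi_1$, induction therefore gives

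$$V_k\le V\ \text{ for all }k,\qquad\sum_k\psi(a_k)\le V,\qquad\sum_k\sqrt{\xi_k}=\mathcal O(\sqrt{\xi_1}).$$

*Inequality (11) survives.* Suppose $\beta_k>0$, and compare with the exact quadratic run $\bar Y$ started at $Y_k$. In one exact iteration, the new matrix and the vector $\omega(\delta g-\beta w)$ are Lipschitz functions of the state on $\{V_d\le V\}$. This vector has norm at least a constant times $\beta$, and normalizing it gives the next $g$.

The true iteration produces the matrix and the vector with error $\mathcal O(\xi_k)$. Hence $\|Y_{k+1}-\bar Y_{k+1}\|=\mathcal O(\xi_k/\beta_k)$.

If the first exact step is not quiet, it alone gives (11) for $\bar Y$. If it is quiet, then $\bar\beta_{k+1}\ge\beta_k/2$, and so $\|Y_{k+2}-\bar Y_{k+2}\|=\mathcal O(\xi_k/\beta_k^2)$.

The terms of (11) are Lipschitz in the states. So in both cases the true run satisfies (11) up to an error $\mathcal O(\xi_k/\beta_k^2)$. It trivially satisfies (11) up to the error $\frac32\beta_k^2$. The smaller of these two errors is $\mathcal O(\sqrt{\xi_k})$.

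*Summation.* By (1) and (4), $\beta_k^2\le V_{k-1}\le V$. Summing the perturbed inequality over $k\le K-1$ gives

$$\sum_{k\le K}\beta_k^2\le(4C_0+5)V+\mathcal O(\sqrt{\xi_1}).$$

For small $\xi_1$, the bounds (13) and (14) hold up to absolute factors, with $\beta_k^2$ replaced by $\beta_k^2+\mathcal O(\xi_k^2)$. Take $\xi_1$ so small that the error terms sum to at most $V$. The AM–GM argument of Part 1 then completes the proof. □
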